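# A DIRECT CONVERGENCE PROOF FOR LUQUE'S METHOD OF MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of Luque's convergence theorem for the method of multipliers whose penalty is a smooth convex function of the Euclidean norm. The convex program is finite dimensional, its perturbation function is lower semicontinuous at zero, and its dual has a solution. The Augmented Lagrangians are minimized exactly, with penalty parameters bounded away from zero. Then the multipliers ascend the dual function and converge to a dual solution, even if the dual solution set is unbounded. The primal iterates are asymptotically feasible and optimal, and their cluster points solve the program. The proof rests on one first-order optimality condition and one expansion of a square. It uses no Fenchel duality, monotone operator theory, or convergence theorem for proximal algorithms. Under power growth conditions, the same two steps give Luque's rate estimates, two of them in corrected form.

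**Key words.** Convex program, multiplier method, nonquadratic penalty, global convergence, asymptotic convergence.

## 1. Introduction.

The subject of this paper is the convergence of a nonquadratic method of multipliers for the convex program

$$\text{(P)}\qquad \text{minimize } f_0(x),\quad \text{subject to } f_i(x)\le 0\quad (i=1,\dots,m).$$

Each cycle of the method minimizes an Augmented Lagrangian in $x$ and then revises a multiplier vector $y$. The multipliers are meant to approach a solution of

$$\text{(D)}\qquad \text{maximize } g(y),\quad \text{subject to } y\in\mathbb R^m_+,$$

where $g$ is the ordinary dual function.

For the quadratic penalty, convergence was proved by Rockafellar (1973), who later derived it from the proximal point algorithm (1976a,b). Kort and Bertsekas (1976) treated nonquadratic penalties when the set of multipliers is compact. Luque (1986, th 4.1) obtained convergence of the whole multiplier sequence without compactness, for penalties that depend on the Euclidean norm. That is the theorem proved here.

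Luque's argument has three parts. Fenchel duality and a calculus of convolutions identify the method with a nonlinear proximal point algorithm. The convergence theory of that algorithm (Luque 1984) is then invoked. Finally, an augmented dual function is used to recover the primal conclusions.

The shortest later treatment known to me is that of Laude and Patrinos (2024, th 4.3), which concerns the second part. They view a step as a projection on a half-space, and finish by appealing to the proof of Rockafellar (1976a, th 1). Their result allows general maximal monotone operators and summable errors, but to reach Luque's theorem one must still supply the first and third parts. The analyses of power penalties by Oikonomidis et al. (2025) and, for linear equality constraints, by Lee and Park (2026) also pass through a dual proximal algorithm.

The proof below dispenses with this reduction. The optimality condition of the primal subproblem yields one identity, (3.2), which serves for both the dual and the primal conclusions. The multipliers are shown to converge before their limit is known to be optimal. Their steps therefore tend to zero, with no summation argument. One chain of inequalities then gives dual optimality, primal optimality and the absence of a duality gap together.

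The ingredients have precedents, and the contribution is their assembly into a complete elementary proof. Minimizing jointly over $x$ and the perturbation is classical (see Bertsekas 1982). That a radial penalty preserves the direction of the quadratic step underlies Luque's theory, and is stressed by Laude and Patrinos. That a proximal step moves no farther from any point with a value at least as good as the new one is used by Daniilidis et al. (2015) and Böhm and Daniilidis (2020). The device of comparing the iterates with a point at least as good as all of them appears in work on steepest descent (Burachik et al. 1995, Kiwiel and Murty 1996).

Section 2 fixes the notation. Section 3 states the method and analyzes one step. Section 4 proves the theorem and then turns to rates, which are not needed for it.

## 2. Duality relations.

Let $f_0,\dots,f_m:\mathbb R^n\to(-\infty,\infty]$ be closed proper convex functions, all finite on $C=\operatorname{dom}f_0$. Write $f=(f_1,\dots,f_m)$. Vector inequalities are componentwise, and $\langle\cdot,\cdot\rangle$, $|\cdot|$ are the Euclidean inner product and norm. The set

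$$M=\{(x,u)\in C\times\mathbb R^m \mid f(x)\le u\}$$

is nonempty and convex. The perturbation function and the dual function are

$$q(u)=\inf\{f_0(x)\mid (x,u)\in M\},\qquad g(y)=\inf_{(x,u)\in M}\,[f_0(x)+\langle y,u\rangle].$$

Thus $g(y)=\inf_{x\in C}[f_0(x)+\langle y,f(x)\rangle]$ if $y\ge0$, and $g(y)=-\infty$ otherwise. As an infimum of affine functions, $g$ is upper semicontinuous and never equals $+\infty$. Let $\bar f=q(0)$ and $\bar g=\sup g$ be the optimal values of (P) and (D), and let $\bar Y$ be the set of maximizers of $g$. Restricting the infimum to $u=0$ shows that $\bar g\le\bar f$.

As in Luque (1986), let $\phi:\mathbb R\to\mathbb R$ be convex, differentiable, nonnegative, and zero only at $0$, and let its conjugate $\phi^*$ have the same properties. Put $\Phi(v)=\phi(|v|)$. This function is convex and differentiable, with

$$\nabla\Phi(0)=0,\qquad \nabla\Phi(v)=\phi'(|v|)\,\frac{v}{|v|}\quad(v\ne0).\tag{2.1}$$

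Here $\phi'$ is nondecreasing, and $\phi'(r)\ge\phi(r)/r>0$ for $r>0$. For $c>0$, the Augmented Lagrangian is $L_c(x,y)=f_0(x)+P_c(f(x),y)$ for $x\in C$, and $+\infty$ elsewhere, where

$$P_c(\xi,y)=\min_{u\ge\xi}\,[\langle y,u\rangle+c^{-1}\Phi(cu)].\tag{2.2}$$

The minimum is attained, since the finiteness of $\phi^*$ means that $\phi(r)/r\to\infty$ as $r\to\infty$. The function $P_c(\cdot,y)$ is convex, because the minimand is convex and the constraint is linear in $(u,\xi)$.

## 3. The method of multipliers.

Start from any $y^0\in\mathbb R^m$. For $k=0,1,\dots$, proceed as follows.

1. Choose $c_k>0$.
2. Find a minimizer $x^k$ of $L_{c_k}(\cdot,y^k)$.
3. Set $y^{k+1}=\nabla_1P_{c_k}(f(x^k),y^k)$, the gradient in the first argument.

The standing assumptions are:

(H1) $q$ is lower semicontinuous at $0$.

(H2) The minimizers in step 2 exist.

(H3) $\bar Y$ is nonempty.

They follow from Luque's assumptions (A3), (A5) and (A6), respectively. Throughout, $u^k$ denotes a vector attaining the minimum (2.2) for $P_{c_k}(f(x^k),y^k)$. In particular, $(x^k,u^k)\in M$.

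**Theorem 3.1.** *The gradient in step 3 exists, and*

$$y^{k+1}=y^k+\nabla\Phi(c_ku^k),\tag{3.1}$$

$$g(y^{k+1})=f_0(x^k)+\langle y^{k+1},u^k\rangle.\tag{3.2}$$

*Proof.* Write $h(u)=\langle y^k,u\rangle+c_k^{-1}\Phi(c_ku)$, $P=P_{c_k}(\cdot,y^k)$ and $\xi=f(x^k)$. Then $P(\xi)=h(u^k)$. For every $e\in\mathbb R^m$ we have $u^k\pm e\ge\xi\pm e$, so (2.2) and the convexity of $P$ give

$$h(u^k+e)\ \ge\ P(\xi+e)\ \ge\ 2P(\xi)-P(\xi-e)\ \ge\ 2h(u^k)-h(u^k-e).$$

Both ends equal $P(\xi)+\langle\nabla h(u^k),e\rangle+o(|e|)$. Hence $\nabla P(\xi)=\nabla h(u^k)$, which is (3.1).

By step 2, the pair $(x^k,u^k)$ minimizes $f_0(x)+h(u)$ over the convex set $M$. Move a fraction $\theta\in(0,1]$ of the way toward any $(x,u)\in M$. The convexity of $f_0$ gives

$$0\le\theta\,[f_0(x)-f_0(x^k)]+h(u^k+\theta(u-u^k))-h(u^k).$$

Dividing by $\theta$ and letting $\theta\downarrow0$, we obtain $0\le f_0(x)-f_0(x^k)+\langle y^{k+1},u-u^k\rangle$. So $(x^k,u^k)$ attains the infimum defining $g(y^{k+1})$. QED

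If $y^{k+1}=y^k$, the method may stop. Indeed $u^k=0$ by (2.1) and (3.1), so $x^k$ is feasible and $f_0(x^k)=g(y^k)$. Since $\bar g\le\bar f$, both points are optimal. In this case we regard the last step as repeated forever.

*Remark.* Luque (1986, th 2.2) also states the closed form $\nabla_1P_c(\xi,y)=[y+\nabla\Phi(c\xi)]^+$. This is valid for $m=1$ or quadratic $\phi$, but in general it is false and cannot replace step 3. Take

$$f_0(x)=-x,\quad f_1(x)=x,\quad f_2(x)=-1,\quad \phi(r)=r^4/4,\quad c_k=1.$$

For $y=(0,0)$ and $y=(2,0)$, step 2 gives $x=1$ and $x=-1$, respectively. The closed form then sends each of these two multipliers to the other, whereas step 3 sends both to the dual solution $(1,0)$. No closed form is used below.

## 4. Convergence of the method of multipliers.

**Theorem 4.1** (Luque 1986). *Assume (H1)–(H3) and $\inf_kc_k>0$. Then:*

(a) *$y^k\ge0$ for $k\ge1$, the values $g(y^k)$ are nondecreasing with limit $\bar g$, and $y^k$ converges to a point $y^\infty\in\bar Y$.*

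(b) *$\limsup_k f_i(x^k)\le0$ for $i=1,\dots,m$, and $f_0(x^k)\to\bar f=\bar g$.*

(c) *Every cluster point of $\{x^k\}$ solves (P).*

*Proof.* By (3.2), $g(y^{k+1})$ is finite, so $y^{k+1}\ge0$. The definition of $g$ and (3.2) give, for all $z\in\mathbb R^m$,

$$g(z)\le f_0(x^k)+\langle z,u^k\rangle=g(y^{k+1})+\langle z-y^{k+1},u^k\rangle.\tag{4.1}$$

By (2.1) and (3.1), $y^{k+1}-y^k$ is a positive multiple of $u^k$. Taking $z=y^k$ in (4.1) therefore shows that $g(y^k)$ is nondecreasing. Call its limit $\gamma$.

If $g(z)\ge\gamma$, then (4.1) gives $\langle z-y^{k+1},y^{k+1}-y^k\rangle\ge0$ for every $k$. Expanding the square,

$$|y^{k+1}-z|^2+|y^{k+1}-y^k|^2\le|y^k-z|^2\qquad\text{whenever } g(z)\ge\gamma.\tag{4.2}$$

With $z\in\bar Y$, this shows that $\{y^k\}$ is bounded. Let $y^\infty$ be a cluster point. Upper semicontinuity gives $g(y^\infty)\ge\gamma$, so (4.2) applies to $z=y^\infty$. Thus $|y^k-y^\infty|$ is nonincreasing, and it tends to zero along a subsequence. Hence $y^k\to y^\infty$.

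It follows that $\phi'(c_k|u^k|)=|y^{k+1}-y^k|\to0$. Since $\phi'$ is positive and nondecreasing on $(0,\infty)$, and $\inf_kc_k>0$, we get $u^k\to0$. Now $f(x^k)\le u^k$ gives asymptotic feasibility, and (3.2) gives $f_0(x^k)\to\gamma$. By (H1) and $q(u^k)\le f_0(x^k)$,

$$\bar f=q(0)\le\liminf_k q(u^k)\le\gamma\le g(y^\infty)\le\bar g\le\bar f.$$

Equality holds throughout, which proves (a) and (b).

Finally, if $\bar x$ is a cluster point of $\{x^k\}$, then (b) and the lower semicontinuity of $f_0,\dots,f_m$ give $f_0(\bar x)\le\bar f<\infty$ and $f(\bar x)\le0$. This proves (c). QED

This completes the proof of the main theorem. The same inequalities also determine the speed of convergence. Put

$$d_k=d(y^k,\bar Y),\qquad r_k=|y^{k+1}-y^k|,$$

and let $\partial g(y)$ be the set of supergradients of $g$ at $y$.

The conjugate $\Phi^*=\phi^*(|\cdot|)$ is differentiable, and $w=\nabla\Phi(v)$ implies $v=\nabla\Phi^*(w)$ (Rockafellar 1970, th 23.5). So (4.1) and (3.1) say that

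$$u^k\in\partial g(y^{k+1}),\qquad c_ku^k=\nabla\Phi^*(y^{k+1}-y^k).\tag{4.3}$$

Taking for $z$ in (4.2) a point of $\bar Y$ nearest to $y^k$, and using the triangle inequality, we also have

$$d_{k+1}^2+r_k^2\le d_k^2,\qquad d_k\le d_{k+1}+r_k.\tag{4.4}$$

Recall that $u^k\to0$ and $r_k\to0$. Below, $a,b,s,t,\delta,\eta$ are positive constants.

**Theorem 4.2.** *In the setting of theorem 4.1, suppose that $|\nabla\Phi^*(w)|\le b|w|^s$ for $|w|\le\delta$.*

(a) *Suppose that $d(y,\bar Y)\le a|v|^t$ whenever $v\in\partial g(y)$ and $|v|\le\eta$. Then $d_{k+1}\le a(b/c_k)^td_k^{st}$ for large $k$, so the order of convergence is at least $st$ when $st\ge1$. If $st=1$, then for large $k$*

$$d_{k+1}\le\frac{a}{\sqrt{a^2+(c_k/b)^{2t}}}\;d_k.$$

*In that case convergence is at least linear, and it is superlinear if $c_k\to\infty$.*

(b) *Suppose that $y\in\bar Y$ whenever $v\in\partial g(y)$ and $|v|\le\eta$. Then $y^k$ reaches $\bar Y$ in finitely many steps and stays fixed. One step suffices if $d_0\le\delta$ and $c_0\ge bd_0^s/\eta$.*

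(c) *For large $k$, $\ \bar g-g(y^{k+1})\le (b/c_k)\,d_k^s\,|y^\infty-y^{k+1}|$.*

*Proof.* Whenever $r_k\le\delta$, (4.3) and (4.4) give

$$|u^k|\le br_k^s/c_k\le bd_k^s/c_k.\tag{4.5}$$

In (a), it follows that $d_{k+1}\le a(b/c_k)^tr_k^{st}$ for large $k$. The first estimate follows from $r_k\le d_k$. If $st=1$, substituting $r_k\ge a^{-1}(c_k/b)^td_{k+1}$ in (4.4) gives the second.

In (b), $y^{k+1}\in\bar Y$ as soon as $|u^k|\le\eta$, and all later steps vanish by (4.4). The stated conditions give $r_0\le d_0\le\delta$, and then $|u^0|\le\eta$ by (4.5).

For (c), put $z=y^\infty$ in (4.1) and use (4.5). QED

**Theorem 4.3.** *In the setting of theorem 4.1, suppose that the method does not stop, that $|\nabla\Phi^*(w)|\ge b|w|^s$ for $|w|\le\delta$, and that $d(y,\bar Y)\ge a|v|^t$ whenever $v\in\partial g(y)$ and $|v|\le\eta$. If $st<1$ and $\{c_k\}$ is bounded, then $d_{k+1}/d_k\to1$. If $st=1$, then for large $k$*

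$$\frac{d_{k+1}}{d_k}\ge\frac{ab^t}{ab^t+c_k^t}.$$

*Proof.* For large $k$, (4.3) gives $d_{k+1}\ge a(b/c_k)^tr_k^{st}>0$. By (4.4),

$$1\le\frac{d_k}{d_{k+1}}\le1+\frac{r_k}{d_{k+1}}\le1+a^{-1}(c_k/b)^t\,r_k^{1-st}.$$

Both assertions follow. QED

Parts (a) and (b) of theorem 4.2 contain Luque's theorems 4.2 and 4.3. Theorems 4.3 and 4.2(c) differ from his theorems 4.4 and 4.5, which need correction as they stand in the 1986 report. To see this, take

$$f_0(x)=-x+\frac{|x|^{1+t}}{1+t},\qquad f_1(x)=x,\qquad \phi^*(r)=\frac{b|r|^{1+s}}{1+s},\qquad y^0=2.$$

Then $g(y)=-|y-1|^{1+1/t}/(1+1/t)$ for $y\ge0$. The growth conditions hold with equality for $a=1$ and $\eta<1$, and (4.3) becomes

$$c_k\,d_{k+1}^{1/t}=b\,(d_k-d_{k+1})^s.$$

- If $st=1$, the bound of theorem 4.3 is attained. For $s=t=c_k=1$ and $b=2$, the ratio $d_{k+1}/d_k$ is $2/3$. The report's expression $a/(ab^t+\limsup c_k)$ gives $1/3$.
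- If $st<1$, the unbounded sequence $c_k=b\,2^{(k+1)(1/t-s)}$ gives $d_k=2^{-k}$. So the assertion of sublinear convergence needs a restriction on $\{c_k\}$.
- The report has $d_k$ in place of $d_k^s$ in theorem 4.2(c). That version follows from ours when $s\ge1$. It fails for $s=1/2$, $t=2$, $b=c_k=1$, where $d_k=2^{-k}$ and $(\bar g-g(y^{k+1}))/|y^\infty-y^{k+1}|=\tfrac23d_{k+1}^{1/2}$.
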